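# No Fixed Order of the Undirected Cycles Makes Cycle Cancelling Polynomial, Even with Unit Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** For maximum flows, one fixed order of the augmenting paths, by number of arcs, makes greedy augmentation polynomial. We ask whether minimum cost circulations admit a similar order, chosen without knowledge of the costs. We show that they do not, if the order ranks cycles without regard to their direction. Consider a regular tournament on $N$ vertices with unit capacities. For every linear order of its undirected cycles, there are integer costs and an initial circulation such that repeatedly cancelling the first negative residual cycle takes $2^{\Omega(N^{1/4})}$ iterations. The order is otherwise arbitrary and need not be efficiently computable. For unit capacities, orders that may also depend on the direction of a cycle remain open.

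**Keywords** Greedy algorithm · Cycle cancelling · Minimum cost circulation · Preference order · Lower bound

## 1 Introduction

Let $G=(V,E)$ be a digraph with costs $c$ and capacity bounds $l,u$. We study the linear program

$$\min\{c^Tx \mid x \text{ is a circulation in } G,\ l\le x\le u\}. \tag{1}$$

Klein's method [9] improves a feasible solution by *cancelling* a negative residual cycle, that is, by sending as much flow around it as possible. Its running time depends on which cycle is selected.

Faigle, Kern and Peis [6] describe such selection rules by preference orders and ask which orders give a polynomial number of augmentations. Their two main examples differ in an important respect. The Edmonds–Karp order [5] for maximum flows compares paths by size and is fixed before any numbers are known. The minimum mean order [7] for (1) changes with the costs. We investigate whether this dependence can be avoided.

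**Greedy Algorithms** A *static order* is a linear order $\prec$ on the cycles of the undirected graph underlying $G$. It may depend on $G$, $l$ and $u$, but not on $c$ or $x$. At most one direction of a cycle has negative cost, so $\prec$ determines an algorithm:

- **(G)** As long as there is a negative residual cycle, cancel the one that comes first in $\prec$.

Static orders include the lexicographic order of [6]. They also include preferring few arcs, many arcs, or small weight under auxiliary edge weights, with any static tie-breaking.

**Large Capacities** With large capacities, every static order fails for a simple reason. Take three internally disjoint paths $P_1,P_2,P_3$ with common ends, numbered so that $P_1\cup P_3$ is the last of their three cycles. Give them costs $2,1,0$ and capacities $U,1,U$, and start with $U$ units on $P_1$. Rule (G) moves the units one at a time through $P_2$ to $P_3$, which takes $2U$ iterations.

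This example does not exclude a bound polynomial in $|E|$ and $U$, and it says nothing about unit capacities. For unit capacities, polynomial static orders do exist on all graphs of bounded degree and bounded treewidth (Proposition 1). Hence no fixed family of such networks is bad for all orders.

**Question** Does every network with unit capacities have a static order for which (G) is polynomial?

**Our Results** The answer is no. Fix a regular tournament on $N$ vertices with $l=0$ and $u=1$. For every static order there are integer costs with $O(N^{1/4})$ bits and an initial 0/1 circulation on which (G) performs $2^{\Omega(N^{1/4})}$ iterations (Theorem 1). Consequently, no objective-independent ranking of edge directions, taken up to sign, is a polynomial pivot rule on the corresponding 0/1 polytope (Corollary 1).

The bad instance is extracted from the order. Section 2 introduces systems of overlapping cycles along which a unit of flow can travel and multiply. Section 3 shows that every order contains such systems, together with *gates* that hold one unit back while another moves on. Section 4 assembles these parts so that the number of iterations doubles from one level to the next.

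**Related Results** Exponential examples are known for many individual rules, among them Dantzig's rule [8, 11], Bland's rule [1] and depth-first path augmentation [3]. The device of forcing a smaller instance to be solved twice comes from Klee and Minty [8] and Zadeh [11]. The closest results in spirit are the lower bounds for whole classes of pivot rules by Black [2] and by Disser, Loho, Maat and Mosis [4]. Those classes are defined through norms, projections or rankings of variables, whereas a static order ranks each of exponentially many cycles freely. We know of no earlier lower bound for all static orders with unit capacities.

Note that (G) always works with the true costs. If the costs may be changed between augmentations, bit scaling makes any augmentation procedure polynomial on 0/1 problems [10].

## 2 Cascades of Cycles

Fix a linear order $\prec$ on the cycles of $K_N$. For cycles, the words *earlier* and *later* refer to $\prec$. If two cycles $A,A'$ intersect exactly in a path with at least one edge, their symmetric difference $A\triangle A'$ is again a cycle.

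### 2.1 Stations and Rings

**Definition 1** A *cascade* is an acyclic digraph with a single source whose nodes are cycles of $K_N$. The nodes are of two kinds, *stations* and *rings*, and satisfy the following conditions.

- **(C1)** Stations are pairwise vertex-disjoint. The source is a station. Each station has exactly one child, which is a ring. Each ring has exactly one parent, and its children, if any, are stations.
- **(C2)** A ring intersects its parent and each of its children in a path with at least one edge, called a *port*. It is vertex-disjoint from all other stations. Two rings have common vertices only on a station adjacent to both.
- **(C3)** Every node has a *private* edge, which lies in no other node.
- **(C4)** A station has at most two parents. If it has two, they are called *twins*. Twins have the same port on this station and no other child.
- **(C5)** A ring with several children shares no edge with its grandchildren.

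Thus two nodes share an edge only if they are twins or one is a child or grandchild of the other.

### 2.2 Moves and Steps

**Definition 2** A *move* of a node $A$ is a set $\mathcal S$ that consists either of some children of $A$, possibly none, or of a single grandchild sharing an edge with $A$. The *cycle* of the move is the symmetric difference of $A$ and the members of $\mathcal S$. The *step* of $A$ is its move with the earliest cycle. The node $A$ is *sound* if its step consists of all its children or of a grandchild.

The symmetric difference is indeed a cycle. For children this follows from (C1) and (C2). For a grandchild, both ports on the intermediate station avoid its private edge, so they intersect in a path. We identify a step with its cycle when making comparisons.

The empty move has cycle $A$ itself. This gives a criterion for soundness:

- **(S)** If $A$ has a single child $A'$ and $A\triangle A'\prec A$, then $A$ is sound, and its step is no later than $A\triangle A'$.

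We shall place *particles* on nodes. A particle on $A$ makes the step $\mathcal S$ of $A$ by disappearing and creating one particle on each member of $\mathcal S$. If all nodes are sound, its offspring travel along every directed path from $A$. They may jump over a station, but never over a ring.

## 3 Cascades in an Arbitrary Order

### 3.1 Late Stations

Let $q\ge1$, $M=16q^2$ and $h_i=18+2(M-i)$ for $i=1,\dots,M$. We choose $M$ groups of 26 stations, called *units*. Each station has an even *length bound*. With $h=h_i$, unit $i$ begins with an *entry* of bound $24h$. It continues with five *chains*, each consisting of five stations with bounds

$$4h,\quad 4h-6,\quad 7h,\quad 12h+4,\quad 24h. \tag{2}$$

The six stations of bound $24h$ are the *terminals* of the unit.

The stations are chosen in the sequence just described. Each is the latest cycle that has length between 4 and its bound and avoids all previously chosen stations. This requires $O(q^4)$ vertices in total and ensures:

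- **(L)** Let $C\ne B$ be a cycle on the vertices of the station $B$ and of stations chosen after $B$. If its length lies between 4 and the bound of $B$, then $C\prec B$.

All cycles to which we apply (L) will have at least four edges.

Let a station have vertices $v_0,\dots,v_{s-1}$ in cyclic order, and put $k=\lfloor s/2\rfloor$. Its *in-poles* $v_0,v_k$ divide it into two *in-halves*. Its *out-poles* $v_1,v_{k+1}$ divide it into two *out-halves*. A half has at least two edges, and its length is at most half the bound. Since the four poles are distinct and alternate, any in-half and any out-half miss a common edge.

Suppose that a station $B$ meets its parent in an in-half $Y$. We use two further kinds of ports for its child:

- a *narrow port* is the other in-half minus one of its end edges;
- a *wide port* is $B$ minus one edge outside $Y$.

Both leave a private edge for $B$, and a narrow port shares no edge with $Y$.

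Given such a port $Q$ and another station $S$, join the ends of $Q$ to the in-poles of $S$ by two disjoint edges. Edges joining different stations are called *connectors*. Each in-half of $S$ completes a cycle, and we let $R(Q,S)$ be the later of the two. For $R=R(Q,S)$ we have

$$R\triangle S\prec R,\qquad |B\triangle R|\le |B|-|Q|+2+\tfrac12\,\mathrm{bound}(S). \tag{3}$$

### 3.2 Modes of a Unit

Consider a unit with entry $B$, and let $S_1,\dots,S_5$ be the first stations of its chains. Fix an out-half $Q$ of $B$. Use six connectors to join $Q$ and the five pairs of in-poles in a circular arrangement. Each choice $\sigma\in\{0,1\}^5$ of one in-half per $S_i$ completes a cycle $R(\sigma)$.

Let $\alpha$ and $\beta$ be the choices giving the earliest and second earliest of these 32 cycles. Let $\bar\alpha$ be the complement of $\alpha$. Let $\beta'\neq\alpha$ differ from $\beta$ in exactly one coordinate. The unit has four *modes* $(\sigma,\tau)$:

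- the *splitting* mode $(\bar\alpha,\alpha)$;
- the *sink* mode $(\beta,\beta)$;
- the two *auxiliary* modes $(\beta,\alpha)$ and $(\beta',\beta)$.

In each case, $R(\tau)$ is the earliest cycle $R(\rho)$ with $\rho$ in the smallest subcube containing $\sigma$ and $\tau$.

In mode $(\sigma,\tau)$, the child of $B$ is $R(\sigma)$. The children of $R(\sigma)$ are the $S_i$ with $\sigma_i\ne\tau_i$. The stations of the other chains are not nodes of the cascade. In each remaining chain, successive stations are joined by rings $R(Q,S)$, using a narrow port at the first station and wide ports at the next three. The last stations of these chains are the *exits* of the unit. The splitting mode has five exits and the sink mode has none.

**Lemma 1** *In every mode, all nodes of the unit other than its exits are sound, whichever rings are attached to the exits. The step of $R(\sigma)$ is $R(\tau)$. The step of each of these nodes is no later than some cycle on the unit of length between $4$ and $24h+5$.*

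*Proof* The cycles $R(\rho)$ and $B\triangle R(\rho)$ have length at most $12h+10h+6\le24h$. So $B$ is sound by (L) and (S).

Because the first ports of the chains are narrow, $R(\sigma)$ shares no edge with a grandchild. Its moves therefore correspond to the subcube spanned by $\sigma$ and $\tau$. Its step is $R(\tau)$, which consists of all its children.

The rings of a chain are sound by (3) and (S), and their cycles $R\triangle S$ have length at most $24h+5$. For the first four stations of a chain, the estimate in (3) gives

$$4h,\quad \tfrac72h+3,\quad 6h+5,\quad 12h+3.$$

Since $h\ge18$, these numbers are within the bounds (2). Now apply (L) and (S). $\square$

### 3.3 Links

Let $B,B'$ be terminals of different units. Join the first out-pole of $B$ to the first in-pole of $B'$, and the second to the second. An out-half of $B$ and an in-half of $B'$ complete a cycle. The *link* $L=L(B,B')$ is the latest of these four cycles. It will serve as a ring with parent $B$ and child $B'$.

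Both $B\triangle L$ and $B'\triangle L$ are among the other three cycles. Hence

$$B\triangle L\prec L,\qquad B'\triangle L\prec L, \tag{4}$$

and every link is sound.

Let $D$ be whichever of $B,B'$ was chosen first, and let $24h$ be its bound. The four cycles have length at most $12h+12(h-2)+2$. So (L) gives

$$D\triangle L\prec D. \tag{5}$$

If we exchange the names "in" and "out" at both terminals, the same cycle $L$ becomes the link from $B'$ to $B$.

### 3.4 Gates

**Definition 3** A *gate* is a part of a cascade that forms an out-tree and has the following properties.

- Its root, the *entry*, is a terminal that meets its child in an out-half.
- Its leaves, the *exits*, are between one and five terminals, each meeting its parent in an in-half.
- However links are attached to the entry and exits, all nodes other than the exits are sound.
- It has a *main exit* and a cycle $\gamma$, its *delay*. However links are attached, a particle travelling through the gate to the main exit makes $\gamma$ as one of its steps.

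A *component* is either a unit in one of its modes or a single terminal, which is then both entry and exit.

The next lemma is the heart of the proof. It supplies gates whose delays are later than every step made further on.

**Lemma 2** *There is a sequence $G_1,U_1,\dots,G_q,U_q$ of gates $G_a$ and units $U_a$, no two members using the same unit, with the following properties.*

1. *If terminals $B,B'$ belong to different members, and the member of $B$ comes first, then $B\triangle L(B,B')\prec B$.*
2. *Form a cascade from some of the members, using each $U_a$ in a mode or using only its entry. Join them by links that lead from exits to entries of subsequent members. If a particle is on a link between two members that follow $G_a$, then every step made by it or its offspring is earlier than the delay $\gamma_a$ of $G_a$.*

*Proof* Divide the units into $2q$ *windows* of $8q$ consecutive units. Let $t_w$ be the station chosen last in window $w$. It is a terminal, and (L) gives $t_w\preceq B$ for every terminal $B$ of that window.

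Call window $w$ *free* if

$$B\triangle L(B,B')\prec t_w\quad\text{and}\quad B'\triangle L(B,B')\prec t_w$$

for all terminals $B,B'$ in different units of the window.

**Case 1: No window is free.** Let $w=2a-1$, and take a link $L$ witnessing that window $w$ is not free. We claim that its terminals can be named $B,B'$ so that

$$B\triangle L\prec B,\qquad B'\triangle L\succ t_w. \tag{6}$$

Let $D$ be the terminal chosen first and $D'$ the other one. If $D'\triangle L\succ t_w$, take $B=D$ and use (5). Otherwise $D'\triangle L\prec t_w\preceq D'$ and $D\triangle L\succ t_w$, so take $B=D'$. After exchanging "in" and "out" at both terminals if necessary, we have $L=L(B,B')$.

Let $B''$ be the entry of the first unit of window $2a$. Put $R=R(Q,B'')$ for a narrow port $Q$ of $B'$. Define $G_a$ to be

$$B\to L\to B'\to R\to B''.$$

Here $B$ is sound by (6), $L$ by (4), and $B'$ and $R$ by (3) and (L). Since $L$ and $R$ share no edge, the step of $L$ is $B'\triangle L$. A particle cannot jump over $L$. So $G_a$ is a gate with delay $\gamma_a=B'\triangle L\succ t_w$.

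Let $U_a$ be the second unit of window $2a$. Property 1 follows from (5).

For property 2, let $24h$ be the bound of $t_w$. By Lemma 1, (3), (4) and (S), each step in question is no later than a cycle of length at most $24(h-2)+5$ on stations chosen after $t_w$. By (L), this cycle is earlier than $t_w$, and hence earlier than $\gamma_a$.

**Case 2: Some window $w$ is free.** We use only this window. For any two of its terminals in different units, $B\triangle L(B,B')\prec t_w\preceq B$. So property 1 holds however the members are arranged.

A *piece* consists of a component, a link into its entry, and a link out of each exit. We require that the component and the far ends of these links lie in distinct units. A piece thus uses at most seven units.

Place a particle on the incoming link, and follow its offspring until they reach outgoing links or vanish. The steps made are the *steps of the piece*. They depend only on the piece, since the step of a node depends only on the node, its children and those grandchildren that share an edge with it.

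*Claim* In any set of at least seven units of the window, every step of a piece without exits is also a step of a piece with exits.

*Proof of claim* The component is a unit in the sink mode. The steps leading to $R(\beta)$ also occur in mode $(\beta,\alpha)$ with the same incoming link. The only further step is the empty move of $R(\beta)$, whose cycle is $R(\beta)$. By Lemma 1, this cycle occurs as a step in mode $(\beta',\beta)$. Both auxiliary modes have exits, and enough units are available for their outgoing links.

For $a=1,\dots,q$, let $\gamma_a$ be the latest step of any piece on the units still unused. By the claim, it occurs in a piece with exits, and there it lies on the way to one of the outgoing links. Add the terminals at the far ends of all links of this piece. The result is a gate $G_a$ with delay $\gamma_a$. Mark its units as used, and take any further unused unit as $U_a$. Each round uses at most eight units, so all $q$ rounds can be completed.

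Every step considered in property 2 is a step of a piece on units that were still unused after $G_a$ was formed. It is therefore no later than $\gamma_a$. It differs from $\gamma_a$, whose vertices lie in the units of $G_a$. $\square$

## 4 Running Time on Doubling Cascades

### 4.1 The Levels

We build a cascade with levels $n,n-1,\dots,0$. Members are taken in order from the sequence of Lemma 2, and members of the wrong kind are skipped.

Level 0 is a unit in the sink mode. For a level $j\ge1$, take the following, in this order:

1. a unit in the splitting mode, whose entry is the *entry of the level*;
2. five gates;
3. five groups of 19 units, of which only the entries are used;
4. eleven units, to be used in the sink mode as needed.

Form five *tracks*. Track $i$ starts at exit $i$ of the splitting unit and passes through gate $i$ to its main exit. It then passes through the 19 terminals of group $i$ and ends at the entry of level $j-1$. All connections are links.

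Orient the entry of level $n$ as a directed cycle. Once the entry of a level is oriented, orient each following node to agree with its parent on their port. The last link of each track meets the next entry in one of two in-halves and in one of two directions. Two of the five tracks agree in both respects. Keep these two, which orient the next entry consistently, and discard the other three.

Three exits of the splitting unit and at most eight exits of the two gates are still without a child. Link each of them to its own sink unit.

The result is a cascade. Indeed, the connectors of a ring are private, and the ports at a station miss a common edge. The only twins are the last links of the two tracks of a level. Condition (C5) holds because of the narrow ports.

All nodes are sound by Lemmas 1 and 2, Definition 3 and (4). They are directed cycles of one oriented subgraph $H$ of $K_N$, namely their union. Each level is an out-tree with at most $\kappa$ nodes, for an absolute constant $\kappa$. We need $q=O(n)$, and hence $O(n^4)$ vertices.

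The *line* of a track consists of its last 19 links and the terminals between them. We count it as part of level $j$. Let $Z_j$ consist of the two lines of level $j$ and all levels below $j$. Let $P_j$ consist of level $j$ and, if $j<n$, the two lines of level $j+1$.

### 4.2 The Schedule

Start with one particle on the entry of level $n$. At each time, let a particle whose step is earliest make that step. Call this the *particle process*.

Since all nodes are sound, each particle entering level $j\ge1$ sends two particles into level $j-1$. The process therefore makes at least $2^n$ steps. We show next that the particles stay out of each other's way.

**Lemma 3** *For every $j\ge 1$, a particle that enters $Z_j$ finds it empty.*

*Proof* We use downward induction on $j$. When a particle enters level $j$, there is no other particle on this or any lower level. For $j=n$ this is clear. For $j<n$ it follows from the statement for $Z_{j+1}$, since particles do not multiply on a line.

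The particle produces one particle on each of the two tracks. For each track, take the latest step made on it after the split and before its line is reached. Call these two cycles $\mu_1\prec\mu_2$. They are distinct because they lie on disjoint vertex sets.

Each $\mu_i$ is at least as late as the delay of the gate on its track. By Lemma 2, both are later than every step made in $Z_j$.

Until the first particle has entered $Z_j$ and all its offspring there have vanished, some step no later than $\mu_1$ is available. So $\mu_2$ is not made before that time. Hence both particles find $Z_j$ empty. $\square$

Call a node *occupied* if it carries a particle. Lemma 3 has two consequences, valid at all times.

- **(I1)** All particles on levels at most $j$ are offspring of a single particle that entered level $j$, or are that particle itself.
- **(I2)** Either $P_j$ contains exactly one particle, which is on a line of level $j+1$, or its particles occupy distinct nodes of level $j$, none a descendant of another.

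Two nodes that share an edge lie in a common $P_j$. For twins, this is the $P_j$ whose level contains their child. By (I2), occupied nodes are thus pairwise edge-disjoint. The sum $x$ of their incidence vectors is therefore a 0/1 circulation in $H$.

### 4.3 The Costs

Give the ring of level 0 the *value* $2\kappa$. For every other node $A$, set

$$v(A)=2+\sum_{A'\text{ child of }A}v(A').$$

Let $v_j$ be the value of the entry of level $j$. Then

$$v_{j-1}\le v_j\le 2v_{j-1}+2\kappa\le3v_{j-1}. \tag{7}$$

For each link $A$, put cost $v(A)/2$ on each of its two connectors. For each other node $A$, put cost $v(A)$ on one private edge. All remaining arcs of $H$ have cost zero. The costs are nonnegative integers, and each node has cost equal to its value.

Every step lowers the total value of the occupied nodes. By (I1), the occupied nodes on levels at most $j$ have total value at most $v_j$.

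Give all arcs of $H$ capacity one. The graph $H$ has many cycles besides those of moves, but the next lemma shows that they play no part.

**Lemma 4** *Let $x$ be the circulation at any time of the particle process. Every negative residual cycle for $x$ is the cycle of a move of an occupied node.*

*Proof* Let $C$ be such a cycle, regarded as a vector with entries $0,\pm1$. Its negative entries lie on arcs of occupied nodes, and its positive entries on other arcs. Since the arc costs are nonnegative, $C$ shares an edge with an occupied node. Let $j$ be the highest level of such a node. The arcs with negative entries have total cost at most $v_j$.

*Claim* We have $C=\sum_{A\in\mathcal A^+}A-\sum_{A\in\mathcal A^-}A$, where the nodes of $\mathcal A^+$ are unoccupied and those of $\mathcal A^-$ are occupied. All these nodes lie in one $P_i$, and none is the last link of a line of level $i$.

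*Proof of claim* Consider a line of level $k\ge\max\{1,j-1\}$. At most one of its 19 links is occupied, and each has value at least $v_{k-1}$. Suppose $C$ contained a connector of each link. By (7), its positive entries would cost at least $18\,v_{k-1}/2\ge v_j$, so $C$ would not be negative.

Hence each such line has a link whose connectors $C$ avoids. Delete one such link per line from the cascade, and delete its connectors from $H$. The cycle $C$ lies in one of the resulting connected parts. If $j\ge2$, this is not the part below the deleted links of level $j-1$, because $C$ shares an edge with a node of level $j$. So the nodes of this part form a tree $\mathcal T$ contained in some $P_i$. The tree does not contain the last links of level $i$.

Build $\mathcal T$ by adding one adjacent node at a time. By (C1) and (C2), each new node meets the previous union in a single path. It thus raises the dimension of the cycle space by one. Consequently, the nodes of $\mathcal T$ form a basis of the circulations on their union.

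The coefficient of $A$ in $C$ equals the entry of $C$ on a private edge of $A$. It lies in $\{0,-1\}$ if $A$ is occupied and in $\{0,1\}$ otherwise. This proves the claim.

Both $x$ and $x+C$ are 0/1 vectors and sums of nodes. So the nodes within $\mathcal A^+$ are edge-disjoint, as are those within $\mathcal A^-$. Form a bipartite graph on $\mathcal A^+\cup\mathcal A^-$ by joining nodes that share an edge. This graph is connected, because a cycle is not the sum of two nonzero circulations with disjoint supports.

Call a node $T\in\mathcal A^+$ *low* if it is a descendant of some $A\in\mathcal A^-$. Then $A$ is its only neighbour. To see this, suppose that $A'\ne A$ is a neighbour of $T$. By (I2), both $A$ and $A'$ lie in level $i$, and hence so does $T$. The twins of that level are excluded by the claim, so $A'$ is an ancestor or descendant of $T$. Since level $i$ is an out-tree, one of $A,A'$ is a descendant of the other. This contradicts (I2).

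Suppose that some node of $\mathcal A^+$ is not low. Deleting the low nodes leaves the bipartite graph connected. So each $A\in\mathcal A^-$ has a neighbour that is its ancestor or its twin. Assign $A$ to one such neighbour.

By (I2) and the definition of $v$, the nodes assigned to any $T$ have total value at most $v(T)$. Here we use that twins have equal values. It follows that $c(C)\ge0$, a contradiction.

Thus all nodes of $\mathcal A^+$ are low. By connectivity, $\mathcal A^-$ consists of a single node $A$. The members of $\mathcal A^+$ are pairwise edge-disjoint descendants of $A$, each sharing an edge with $A$. By (C5), they form a move of $A$. $\square$

### 4.4 The Lower Bound

Let $N$ be odd and let $G_N$ be any regular tournament on $N$ vertices, with $l=0$ and $u=1$. The residual digraph of a 0/1 circulation arises by reversing the arcs that carry flow. These residual digraphs are exactly the regular tournaments on the same vertex set. Cancelling a cycle reverses it and negates the costs of its arcs.

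**Theorem 1** *There is a constant $\delta>0$ such that the following holds for every sufficiently large odd $N$. For every linear order of the undirected cycles of $G_N$, there are integer costs with $O(N^{1/4})$ bits and an initial 0/1 circulation for which* (G) *performs at least $2^{\delta N^{1/4}}$ cancellations.*

*Proof* Construct the cascade with $n=\Theta(N^{1/4})$ levels, choosing the constant so that all stations together use at most $(N-1)/2$ vertices.

First run (G) on $H$, starting with one unit of flow on the entry of level $n$. We show by induction that it follows the particle process.

The next step of the process changes one 0/1 circulation into another along a single cycle, and it lowers the cost. It is therefore a negative residual cycle. By Lemma 4, every negative residual cycle is the cycle of a move of an occupied node. So it is no earlier than the step of that node, and hence no earlier than the step selected by the process. Thus (G) selects the same cycle, and it performs at least $2^n$ cancellations.

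It remains to embed this run in $G_N$. Extend the initial residual digraph of $H$ to a tournament on a set $W$ of $(N-1)/2$ vertices. Name the other vertices $w'$, for $w\in W$, and $z$. For each arc $u\to w$ inside $W$, add

$$u'\to w',\qquad w\to u',\qquad w'\to u.$$

For each $w\in W$, add $w\to w'\to z\to w$. Every vertex now has outdegree $|W|$. The resulting tournament is therefore the residual digraph of a 0/1 circulation in $G_N$.

Give every residual arc outside $H$ a cost exceeding the sum of all arc costs of $H$. No negative residual cycle ever uses such an arc, so the run is unchanged. By (7), all costs have $O(n)$ bits. $\square$

Two 0/1 circulations are adjacent vertices of the circulation polytope exactly when they differ on a single cycle. Up to sign, its edge directions thus correspond to undirected cycles.

**Corollary 1** *Fix any ranking of the edge directions, taken up to sign, of the unit-capacity circulation polytope of $G_N$. For some linear objective and starting vertex, always following the first improving edge takes $2^{\Omega(N^{1/4})}$ steps.* $\square$

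### 4.5 Graphs with Small Cuts

A standard divide-and-conquer argument shows that some richness of the graph is necessary in Theorem 1.

**Proposition 1** *Suppose that every connected subgraph of $G$ with $m'\ge2$ edges has a set of at most $k$ edges whose removal leaves components with at most $m'/2$ edges each. For unit capacities, some static order makes* (G) *terminate within $|E|^{k+2}$ iterations from every 0/1 circulation.*

*Proof* We prove the bound for every initial residual orientation, by induction on $m=|E|$. We may assume that $G$ is connected and $m\geq 2$. Let $F$ be an edge set as described. List first the cycles of the components of $G-F$, each in its recursively defined order, and then the cycles that meet $F$.

When a cycle meeting $F$ is cancelled, the current flow is optimal among flows with the same values on $F$. These values never recur. So there are at most $2^k$ phases, and within each phase the components are processed separately. If the components have $m_1,m_2,\dots$ edges, the number of iterations is at most

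$$2^k\Big(1+\sum_i m_i^{k+2}\Big)\le 2^k+\tfrac12m^{k+2}\le m^{k+2}.\qquad\square$$

For graphs of treewidth $t$ and maximum degree $\Delta$, one may take $k=(t+1)\Delta$.

## 5 Open Problems

Our proof uses that a cycle has the same rank in both directions. The direction in which a particle traverses a station is dictated by the order, and the station must be late in either case. The framework of [6] also permits orders of *signed* cycles, and Theorem 1 does not cover these. Is there a cost-independent order of the signed cycles of $K_N$ that is polynomial for unit capacities?

We also do not know whether the theorem holds for the assignment problem on $K_{N,N}$, or whether the exponent $N^{1/4}$ can be raised to $N$.

## References

1. Avis, D., Chvátal, V.: Notes on Bland's pivoting rule. Math. Program. Study **8**, 24–34 (1978)
2. Black, A.E.: Exponential lower bounds for many pivot rules for the simplex method. In: Proceedings of IPCO (2025)
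3. Dean, B.C., Goemans, M.X., Immorlica, N.: Finite termination of "augmenting path" algorithms in the presence of irrational problem data. In: Proceedings of ESA, LNCS 4168. Springer (2006)
4. Disser, Y., Loho, G., Maat, M., Mosis, N.: Lower bounds for ranking-based pivot rules. Preprint (2025)
5. Edmonds, J., Karp, R.M.: Theoretical improvements in algorithmic efficiency for network flow problems. J. ACM **19**, 248–264 (1972)
6. Faigle, U., Kern, W., Peis, B.: Greedy oriented flows. Algorithmica **80**, 1298–1314 (2018)
7. Goldberg, A.V., Tarjan, R.E.: Finding minimum-cost circulations by canceling negative cycles. J. ACM **36**, 873–886 (1989)
8. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press (1972)
9. Klein, M.: A primal method for minimal cost flows with applications to the assignment and transportation problems. Manag. Sci. **14**, 205–220 (1967)
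10. Schulz, A.S., Weismantel, R., Ziegler, G.M.: 0/1-integer programming: optimization and augmentation are equivalent. In: Proceedings of ESA, LNCS 979, pp. 473–483. Springer (1995)
11. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Program. **5**, 255–266 (1973)
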